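# Misspecified Linear Optimization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much error in a linear reward model a polynomial-time learner can tolerate. If $d$ features approximate the reward within $\varepsilon$, an $O(\varepsilon\sqrt d)$-optimal action can be found with unlimited computation (Lattimore et al., 2020), whereas known efficient methods for large action sets guarantee only $\tilde O(\varepsilon d)$. For action sets described by linear inequalities, we give a polynomial-time algorithm that finds an $\tilde O(\varepsilon d^{3/4})$-optimal action, and a bandit version with regret $\tilde O(d\sqrt T+\varepsilon d^{3/4}T)$. We prove that the exponent $3/4$ is optimal under the randomized exponential time hypothesis. If the action set is accessible only through an optimization oracle, the optimal exponent is $1$.

## 1 Introduction

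Linear features are the standard way to learn among more actions than one could ever try. Each action is represented by a vector in $\mathbb R^d$, the reward is modeled as a linear function of that vector, and a few observations are extrapolated to all actions. The model is rarely exact, and extrapolation magnifies its error. If the model is accurate within $\varepsilon$, the learner can hope for a $\kappa\varepsilon$-optimal action, where the factor $\kappa$, called the amplification, grows with the dimension.

Following Du et al. (2020), Lattimore et al. (2020) show that the best amplification with polynomially many queries is $\tilde\Theta(\sqrt d)$. Their algorithm computes an optimal experimental design by enumerating the actions. Methods that avoid enumeration, such as barycentric spanners (Awerbuch and Kleinberg, 2008) and the planner of Tkachuk et al. (2023), have amplification of order $d$. To our knowledge, it has been open whether any of this additional loss is necessary.

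We settle this question in the two usual models of a large action set. For a polytope with $m$ inequalities, we achieve amplification $O(d^{3/4}\log^{1/4}m)$ in polynomial time with $O(d\log d)$ queries (Theorem 4.4). The same method gives regret $\tilde O(d\sqrt T+\varepsilon d^{3/4}T)$ without knowledge of $\varepsilon$ (Theorem 5.1). Our main result is the matching lower bound: under the randomized exponential time hypothesis, no polynomial-time learner improves the exponent $3/4$, even if it spends all of its time on queries (Theorem 6.6). With only a linear optimization oracle, amplification $\tilde\Omega(d)$ is unavoidable unconditionally (Theorem 6.8). Thus the model error that still permits constant accuracy is about $d^{-1/2}$ statistically, $d^{-3/4}$ in polynomial time, and $d^{-1}$ with an oracle.

### 1.1 Related works

Misspecified linear bandits are studied by Ghosh et al. (2017). Lattimore et al. (2020) obtain regret $\tilde O(d\sqrt T+\varepsilon\sqrt d\,T)$, and Foster et al. (2020) extend this to changing action sets. Liu et al. (2024) obtain the coefficient $\sqrt d$ for errors that vary over time. Our lower bound shows that this coefficient cannot be attained efficiently on general polytopes. An extra factor $\sqrt d$ also appears in the oracle-efficient algorithms of Dani et al. (2008) and Zhu et al. (2022).

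The expensive step in computing a design is maximizing a Euclidean norm over the action set. With oracle access, the best ratio for this problem is $\Theta(\sqrt{d/\log d})$ (Brieden et al., 2001). For polytopes, no constant ratio is possible unless $\mathrm P=\mathrm{NP}$ (Brieden, 2002), while symmetric constraints allow $O(\sqrt{\log m})$ (Nemirovski et al., 1999). See Bhattiprolu et al. (2021) and Eisenbrand et al. (2026) for related quadratic maximization and containment problems.

Our algorithm uses the least-squares and elimination arguments of Lattimore et al. (2020). Li et al. (2019) explore a polytope through an approximate Löwner–John ellipsoid, in epochs of geometric length, to withstand corrupted rewards. We compute our ellipsoid from the relaxation of Sherali and Adams (1990), rounded by reweighting as in Barak et al. (2014). We control noise through a Gaussian width, as do Katz-Samuels et al. (2020).

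The main difficulty is the lower bound. Hardness of norm maximization does not suffice, because a learner may detect a long action without finding it, by guessing a small part of it and querying an action that agrees with that part. We make the reward of such partial guesses cancel, using the key distribution scheme of Blom (1984). Encoding large blocks of a satisfying assignment by a linear code is familiar from parameterized inapproximability (Guruswami et al., 2024).

## 2 Preliminaries

The input consists of a nonempty bounded polytope
$$D=\{a\in\mathbb R^n: s_i(a)\ge 0\text{ for } i\in[m]\},$$
where the $s_i$ are rational affine functions, and a feature matrix $\Phi\in\mathbb Q^{d\times n}$. Let $L$ be its bit length. We may assume that $\Phi D$ spans $\mathbb R^d$, since the span can be computed by linear programming. The reward $\mu:D\to\mathbb R$ is unknown, and for some unknown $\theta\in\mathbb R^d$ it satisfies
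$$|\mu(a)-\langle\theta,\Phi a\rangle|\le\varepsilon\qquad\text{for all }a\in D.$$

A learner adaptively queries values of $\mu$ and outputs $\hat a\in D$. It has *amplification* $\kappa$ if, on every instance, $\sup_D\mu-\mu(\hat a)\le\kappa\varepsilon$ with probability at least $2/3$. It is *efficient* if its running time is polynomial in $L$ and the maximum bit length of an answer.

In the bandit version, $|\mu|\le1$. In round $t\in[T]$ the learner plays $a_t\in D$ and observes $\mu(a_t)+\eta_t$, where $\eta_t$ is conditionally centered and $1$-sub-Gaussian. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\sup_D\mu-\mu(a_t)\Big).$$

A *design* is a finitely supported distribution $\pi$ on $D$. We write $V=\sum_a\pi(a)(\Phi a)(\Phi a)^\top$ and $\|x\|_{V^{-1}}^2=x^\top V^{-1}x$. The smallest possible value of $\max_{a\in D}\|\Phi a\|_{V^{-1}}$ is $\sqrt d$ (Kiefer and Wolfowitz, 1960), and the optimal design defines the Löwner–John ellipsoid of $\pm\Phi D$.

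Unmarked norms are Euclidean. For a bounded set $S$, let $\Gamma(S)=\mathbf E\sup_{x\in S}|\langle g,x\rangle|$, where $g$ is standard Gaussian. We use two classical results, and the probabilistic tools stated in Appendix A.

**Theorem 2.1** (Awerbuch and Kleinberg, 2008). *In polynomial time one can find vertices $a_1,\dots,a_d$ of $D$ such that every point of $\Phi D$ is a combination of $\Phi a_1,\dots,\Phi a_d$ with coefficients in $[-2,2]$.*

**Theorem 2.2** (Erdős and Rado, 1960). *Every family of more than $s!\,(j-1)^s$ sets of size $s$ contains a sunflower of $j$ sets, that is, $j$ sets whose pairwise intersections are all equal.*

The hardness result uses the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

**Assumption 2.3** (rETH). *No bounded-error randomized algorithm decides 3-SAT on $k$ variables in time $2^{o(k)}$.*

## 3 The RDE algorithm

The Relaxed Design Exploration (RDE) algorithm repeatedly looks for an action that the current design covers poorly and adds it to the design. This is the usual Frank–Wolfe scheme (Todd, 2016), with the exact search replaced by a procedure LONG.

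> **Algorithm 1: RDE**
>
> 1. Let $\pi$ be uniform on the vertices from Theorem 2.1.
> 2. Repeat:
>    - Compute a rational $d\times d$ matrix $M$ with $V^{-1}\preceq M^\top M\preceq4V^{-1}$.
>    - Let $a=\mathrm{LONG}(D,M\Phi)$.
>    - If $\|\Phi a\|^2_{V^{-1}}<8d$, leave the loop. Otherwise multiply $\pi$ by $1-\frac1{2d}$ and add mass $\frac1{2d}$ at $a$.
> 3. Query $\mu$ on the support of $\pi$ and set $\hat\theta=V^{-1}\sum_a\pi(a)\mu(a)\Phi a$.
> 4. Output a vertex maximizing $\langle\hat\theta,\Phi a\rangle$.

The matrix $M$ comes from an $LDL^\top$ factorization, with square roots rounded up to powers of two. All queries are vertices. Hence the algorithm also applies to discrete action sets with a compact linear description, such as paths in an acyclic graph or bipartite matchings.

We now define $\mathrm{LONG}(D,\Psi)$ with confidence parameter $\delta$. Write $\psi(a)=\Psi a$ and $s_0\equiv1$. First solve the following linear program over linear functionals $\tilde{\mathbf E}$ on polynomials in $a$ of degree at most two:
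$$\text{maximize }\tilde{\mathbf E}\|\psi\|^2\quad\text{subject to}\quad\tilde{\mathbf E}1=1,\qquad\tilde{\mathbf E}[s_is_j]\ge0\quad(0\le i,j\le m).\tag{1}$$
For an affine function $w$ with $\tilde{\mathbf E}w>0$, define $a[w]=\tilde{\mathbf E}[wa]/\tilde{\mathbf E}w$. Draw $O(\log(2/\delta))$ independent uniform vectors $\sigma\in\{\pm1\}^d$ and collect three kinds of candidates.

1. The points $a_i=a[s_i]$, for all $i$ with $\tilde{\mathbf E}s_i>0$. Let $\rho=\max_i\|\psi(a_i)\|$, and choose a rational $\tau\in[\tau_0,2\tau_0]$, where $\tau_0=\rho\sqrt{2\ln(48(m+1))}$.
2. For each $\sigma$, the point $a[1+\langle\sigma,\psi\rangle/\tau]$, if it is defined and lies in $D$.
3. For each $\sigma$, a maximizer of $|\langle\sigma,\psi\rangle|$ over $D$.

Take the candidate $a'$ with the largest $\|\psi(a')\|$ and return a vertex $a$ maximizing $\langle\psi(a'),\psi(a)\rangle$. By Cauchy–Schwarz, $\|\psi(a)\|\ge\|\psi(a')\|$.

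## 4 Parameter estimation

### 4.1 Quality of the design

**Lemma 4.1.** *Suppose $R=\max_D\|\psi\|>0$. Then LONG runs in polynomial time, and with probability at least $1-\delta$ its output $a$ satisfies*
$$R\le O\big((d\log m)^{1/4}\big)\|\psi(a)\|,\qquad\Gamma(\Psi D)\le O\big(\sqrt{d\log(2d)}\big)\|\psi(a)\|.$$

*Proof.* By Farkas' lemma, every affine function that is nonnegative on $D$ is a nonnegative combination of $s_0,\dots,s_m$. So a feasible $\tilde{\mathbf E}$ is nonnegative on the product of any two such functions. Applying this to $R\pm\psi_j$ gives $\tilde{\mathbf E}\psi_j^2\le R^2$, so (1) is bounded. Evaluation at a point of $D$ is feasible. Hence the matrix $S=\tilde{\mathbf E}[\psi\psi^\top]$ of an optimal solution has $\operatorname{tr}S\ge R^2$, and therefore $\|S\|_F\ge R^2/\sqrt d$.

Since $s_i(a[w])=\tilde{\mathbf E}[ws_i]/\tilde{\mathbf E}w$, we have $a[w]\in D$ whenever $\tilde{\mathbf E}[ws_i]\ge0$ for all $i$. In particular, $a_i\in D$. If $\tilde{\mathbf E}s_i=0$, then $\tilde{\mathbf E}[s_i(R\pm\psi_j)]\ge0$ forces $\tilde{\mathbf E}[s_i\psi]=0$. Also $\rho>0$: otherwise $\tilde{\mathbf E}[s_i\psi]=0$ for all $i$, and since each $\psi_j$ is a linear combination of the $s_i$, we would get $S=0$.

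Consider one vector $\sigma$, and let $w=1+\langle\sigma,\psi\rangle/\tau$. By Hoeffding's inequality and a union bound, with probability at least $23/24$ we have $|\langle\sigma,\psi(a_i)\rangle|<\tau$ for all $i$. On this event, whenever $\tilde{\mathbf E}s_i>0$,
$$\tilde{\mathbf E}[ws_i]=\tilde{\mathbf E}[s_i]\big(1+\langle\sigma,\psi(a_i)\rangle/\tau\big)>0.$$
For the remaining $i$, we have $\tilde{\mathbf E}[ws_i]=0$. The case $i=0$ gives $0<\tilde{\mathbf E}w<2$. Thus $a[w]\in D$, and
$$\psi(a[w])=\frac{\psi(a_0)+S\sigma/\tau}{\tilde{\mathbf E}w}.$$
By Lemma A.1(a), $\|S\sigma\|\ge R^2/\sqrt{2d}$ with probability at least $1/12$. So with probability at least $1/24$,
$$2\|\psi(a[w])\|+\rho\ge\frac{R^2}{\tau\sqrt{2d}}.$$
The left side is at most $3\|\psi(a)\|$, and $\tau=O(\sqrt{\log m})\|\psi(a)\|$. This gives the first bound.

For the second bound, let $F(\sigma)=\max_D|\langle\sigma,\psi\rangle|$. The third kind of candidate ensures $\|\psi(a)\|\ge F(\sigma)/\sqrt d$. By Lemma A.1(b), $F(\sigma)\ge\Gamma(\Psi D)/(2\sqrt{2\ln(2d)})$ with probability at least $1/8$. The independent repetitions reduce both failure probabilities to $\delta/2$. ∎

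**Lemma 4.2.** *Steps 1–2 of RDE take polynomial time and produce a design with $O(d\log(2d))$ support points. With probability at least $1-\delta$,*
$$\max_{a\in D}\|\Phi a\|_{V^{-1}}=O(d^{3/4}\log^{1/4}m),\qquad\Gamma(M\Phi D)=O\big(d\sqrt{\log(2d)}\big).$$

*Proof.* With $\lambda=1/(2d)$, an update multiplies $\det V$ by
$$(1-\lambda)^{d-1}\big(1-\lambda+\lambda\|\Phi a\|_{V^{-1}}^2\big)\ge2.$$
In the basis from Theorem 2.1, initially $\det V=d^{-d}$. At all times $\operatorname{tr}V\le4d$, so $\det V\le4^d$. There are therefore at most $d\log_2(4d)$ updates. The support points are vertices, so all numbers have polynomial length.

Run each call of LONG with confidence parameter $\delta/(1+d\log_2(4d))$. The last call returns $a$ with $\|M\Phi a\|^2<32d$. Both bounds follow from Lemma 4.1 and $\|x\|_{V^{-1}}\le\|Mx\|$. ∎

### 4.2 Error of the fitted model

The next inequality is due to Lattimore et al. (2020).

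**Lemma 4.3.** *For every $a\in D$, we have $|\langle\hat\theta-\theta,\Phi a\rangle|\le\varepsilon\|\Phi a\|_{V^{-1}}$.*

*Proof.* The left side is at most $\varepsilon\sum_{a'}\pi(a')|(\Phi a)^\top V^{-1}\Phi a'|$. By Cauchy–Schwarz, the sum is at most $((\Phi a)^\top V^{-1}VV^{-1}\Phi a)^{1/2}$. ∎

**Theorem 4.4.** *RDE is efficient, makes $O(d\log(2d))$ nonadaptive queries, and has amplification $O(d^{3/4}\log^{1/4}m)$.*

*Proof.* By Lemmas 4.2 and 4.3 with $\delta=1/3$, the function $\langle\hat\theta,\Phi a\rangle$ is uniformly within $O(\varepsilon d^{3/4}\log^{1/4}m)$ of $\mu$. Its maximizer loses at most twice this amount. ∎

## 5 Regret estimation

For the bandit problem, let $T\ge2$, $D_1=D$, $\Delta_j=2^{-j}$ and $\zeta=Cd^2\log(2d)\log(2T/\delta)$, where $C$ is a large constant. Epoch $j$ proceeds as follows.

1. Compute a design $\pi$ on $D_j$ by Lemma 4.2, with confidence parameter $\delta/(2T)$.
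2. Play each support point $a$ exactly $\lceil\zeta4^j\pi(a)\rceil$ times. Compute $\hat\theta_j$ as in RDE, with sample means in place of $\mu$.
3. Round $\hat\theta_j$ so that each $\langle\hat\theta_j,\Phi a\rangle$, $a\in D$, changes by at most $\Delta_j/2$.
4. Let $\hat v_j=\max_{D_j}\langle\hat\theta_j,\Phi a\rangle$, and choose a multiple $\tau_j$ of $\Delta_j$ in $[\hat v_j-3\Delta_j,\hat v_j-2\Delta_j]$. Set $D_{j+1}=\{a\in D_j:\langle\hat\theta_j,\Phi a\rangle\ge\tau_j\}$.

The rounding prevents bit lengths from compounding across epochs. Since $\tau_j<\hat v_j$, every $D_j$ has the same affine hull as $D$.

**Theorem 5.1.** *This algorithm runs in polynomial time and does not use $\varepsilon$. With probability at least $1-\delta$,*
$$\mathcal R(T)=O\Big(d\sqrt{T\log(2d)\log(2T/\delta)}+\varepsilon\,d^{3/4}\,T\log T\,\log^{1/4}(m+T)\Big).$$

*Proof.* There are $J\le1+\log_4T$ epochs, and $D_j$ has fewer than $m+T$ inequalities. Let $\kappa_0=O(d^{3/4}\log^{1/4}(m+T))$ be the first bound in Lemma 4.2.

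**Estimation.** Fix epoch $j$, and let $\bar\eta(a)$ be the average noise at $a$. The noise contributes $\langle\xi,M\Phi a\rangle$ to $\langle\hat\theta_j,\Phi a\rangle$, where
$$\xi=M^{-\top}V^{-1}\sum_{a'}\pi(a')\bar\eta(a')\Phi a'.$$
For any $v$, the variable $\langle v,\xi\rangle$ is sub-Gaussian with variance proxy at most
$$\frac{v^\top M^{-\top}V^{-1}M^{-1}v}{\zeta4^j}\le\frac{\|v\|^2}{\zeta4^j}.$$
By Lemmas 4.2 and A.2, the noise contribution is at most $\Delta_j/2$ throughout $D_j$, except with probability $\delta/(2T)$. We add Lemma 4.3 and the rounding error, and take a union bound. With probability at least $1-\delta$, every completed epoch satisfies
$$|\langle\hat\theta_j-\theta,\Phi a\rangle|\le\Delta_j+\kappa_0\varepsilon\qquad(a\in D_j).\tag{2}$$

**Elimination.** Let $v_j=\max_{D_j}\langle\theta,\Phi a\rangle$. If a point attaining $v_j$ is removed, its estimated value is below $\hat v_j-2\Delta_j$. By (2), a point attaining $\hat v_j$ then has linear value at least $v_j-2\kappa_0\varepsilon$. So $v_{j+1}\ge v_j-2\kappa_0\varepsilon$ in all cases.

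Again by (2), every $a\in D_{j+1}$ has $\langle\theta,\Phi a\rangle\ge v_j-5\Delta_j-2\kappa_0\varepsilon$. A round of epoch $j+1$ therefore costs at most $5\Delta_j+(2j\kappa_0+2)\varepsilon$.

Epoch $j$ has at most $2\zeta4^j$ rounds. The first costs at most $2\min\{T,8\zeta\}=O(\sqrt{\zeta T})$. If $J\ge2$, then $\zeta4^{J-1}\le T$, and the others cost at most
$$\sum_{j=1}^{J-1}40\zeta2^j+(2J\kappa_0+2)\varepsilon T=O\big(\sqrt{\zeta T}+\kappa_0\varepsilon T\log T\big).\qquad∎$$

## 6 Computational hardness

We turn a formula into an instance with three properties.

- If the formula is unsatisfiable, every action has a short feature vector.
- Each satisfying assignment defines a reward function with a very good action.
- An action with a short feature vector has nonzero reward for only a few of these functions.

If there are many satisfying assignments, a successful learner that keeps receiving the answer zero must therefore produce an action with a long feature vector. That action reveals satisfiability.

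Fix an even integer $r\ge4$. In Sections 6.1–6.4, constants may depend on $r$, and the formula is sufficiently large.

### 6.1 Encoding an assignment

Take a 3-CNF formula on $k_0$ variables. Let $h=\lceil\log_2k_0\rceil$ and $p=h(h+1)/2$. Add unused variables until their total number $k$ is a multiple of $p$ in $[2k_0,3k_0]$. The set $\Omega$ of satisfying assignments is then either empty or of size at least $2^{k/2}$.

Let $q=2^{k/p}$, and identify $\mathbb F_q$ linearly with $\mathbb F_2^{k/p}$. An assignment becomes a symmetric matrix $\omega\in\mathbb F_q^{h\times h}$. Note that $q^h=2^{O(k/\log k)}$. Set
$$\nu=\lceil k^{1/8}\rceil^2,\qquad B=\nu+1,\qquad N=B^r,\qquad d=N^2.$$

Consider the complete graph on $[B]$, whose degree is $\nu$. Draw independent uniform $u_1,\dots,u_B\in\mathbb F_q^h$. An assignment labels the vertices and edges by
$$\ell_b(\omega)=\omega u_b,\qquad f_{bb'}(\omega)=u_{b'}^\top\omega u_b.$$
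Since $\omega$ is symmetric, the label of an edge is determined by the label of either endpoint.

**Lemma 6.1.** *With probability $1-o(1)$, any $h$ of the vectors $u_b$ are linearly independent, and for every matching $e_1,\dots,e_p$ the map $\omega\mapsto(f_{e_i}(\omega))_{i\in[p]}$ is a bijection onto $\mathbb F_q^p$.*

*Proof.* Each condition says that a determinant of degree at most $2p$ in the $u_b$ is nonzero. None of these determinants is the zero polynomial. This is clear for the first kind. For a matching, substitute unit vectors at the endpoints of $e_i$ so that $f_{e_i}$ is the $i$-th upper triangular entry of $\omega$. By the Schwartz–Zippel lemma, the failure probability is at most $2p(B^h+B^{2p})/q=o(1)$. ∎

We assume these properties from now on. They imply that two different labels of a vertex induce the same label on at most $h-1$ of its edges.

Take a real space with orthonormal basis vectors $\mathbf 1_{b,\ell}$ and $\mathbf 1_{e,f}$, one for each vertex or edge and each possible label. Define
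$$x(\omega)=\sum_b\mathbf 1_{b,\ell_b(\omega)}+\frac1{\sqrt\nu}\sum_e\mathbf 1_{e,f_e(\omega)},\qquad z(\omega)=\sum_b\mathbf 1_{b,\ell_b(\omega)}-\frac1{\sqrt\nu}\sum_e\mathbf 1_{e,f_e(\omega)}.$$
The vector $x$ will generate features, and $z$ will generate reward parameters. There are $B\nu/2$ edges, so
$$\|x(\omega)\|^2=\|z(\omega)\|^2=3B/2,\qquad\langle x(\omega),z(\omega)\rangle=B/2.\tag{3}$$
In the last inner product, any one vertex cancels against its own edges. The total is still large because each edge belongs to two vertices.

Define the *test vectors*
$$w_b(\ell)=\mathbf 1_{b,\ell}-\frac1{\sqrt\nu}\sum_{b'\ne b}\mathbf 1_{bb',\,u_{b'}^\top\ell},\qquad w_e(f)=\frac1{\sqrt\nu}\mathbf 1_{e,f}.$$
Each has norm at most $\sqrt2$. The *common part* of $z(\omega)$ and $z(\omega')$ is the restriction of either vector to the intersection of their supports.

**Lemma 6.2.** *(a) Every test vector $w$ and assignment $\omega$ satisfy $|\langle w,x(\omega)\rangle|\le h/\nu$.*

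*(b) If $\omega\ne\omega'$, the common part of $z(\omega)$ and $z(\omega')$ is a signed sum of at most $4p^2$ test vectors.*

*Proof.* (a) For $w_e(f)$, the inner product is $0$ or $1/\nu$. For $w_b(\ell)$ with $\ell=\ell_b(\omega)$, it is $1-\nu/\nu=0$. For any other $\ell$, at most $h-1$ edges contribute, each by $-1/\nu$.

(b) Let $U$ and $E$ be the sets of vertices and edges whose labels agree under $\omega$ and $\omega'$. By Lemma 6.1, $E$ has no matching of size $p$. So it has a vertex cover $C$ with $|C|\le2p$.

All $\nu>2p$ edges at a vertex of $U$ lie in $E$, so $U\subseteq C$. Each vertex of $C\setminus U$ meets at most $h-1$ edges of $E$. With labels taken from $\omega$, the common part equals
$$\sum_{b\in U}w_b(\ell_b)+\sum_{e\subseteq U}w_e(f_e)-\sum_{e\in E,\ e\cap U=\emptyset}w_e(f_e).$$
The number of terms is at most $2p+2p^2+2p(h-1)\le4p^2$. ∎

### 6.2 A polytope of local distributions

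Let $g=\lceil\log_2(4pB^2)\rceil$. For $\alpha,f\in\mathbb F_q$, let $H_\alpha(f)$ be the first $g$ bits of $\alpha f$. For uniform $\alpha$, two distinct elements have the same hash with probability $2^{-g}$.

We call the following functions of $\omega$ *views*:

- the entries of $\omega$ and the labels $\ell_b$ and $f_e$;
- for each matching $e_1,\dots,e_p$ and each entry of $\omega$, the partial sums in the expansion of that entry as $\sum_i\lambda_if_{e_i}$;
- for each $\alpha\in\mathbb F_q$, the tuple $(H_\alpha(f_e))_e$ over all edges.

There are $2^{O(k/\log k)}$ views. Each is $\mathbb F_2$-linear and takes $2^{O(k/\log k)}$ values. For the last kind, this holds because $gB^2=O(\sqrt k\log k)$.

A *local distribution of level $j\ge3$* gives, for every set of at most $j$ views, a probability distribution on their joint values. We require three conditions.

1. The distributions are consistent under taking marginals.
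2. Each is supported on joint values attained by some symmetric matrix, which need not satisfy the formula.
3. For each clause, the at most three entries containing its variables violate it with probability zero.

Conditioning on a positive-probability value of one view preserves these conditions and lowers the level by one.

Let $Y$ be the polytope of local distributions of level $2r$. Attainability is decided by linear algebra, so the inequalities of $Y$ can be written down in time $2^{O(k/\log k)}$. Every $\omega\in\Omega$ gives a point $y^\omega\in Y$ consisting of point masses.

Put $X(\omega)=x(\omega)^{\otimes r}$ and $Z(\omega)=z(\omega)^{\otimes r}$. Each coordinate of $X(\omega)$ is a multiple of the indicator that at most $r$ labels take given values. Replacing these indicators by their probabilities under $y$ defines a linear map $y\mapsto X(y)$, with $X(y^\omega)=X(\omega)$.

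**Lemma 6.3.** *If the formula is unsatisfiable, then $\|X(y)\|^2\le(6p)^r$ for all $y\in Y$.*

*Proof.* We first show that every local distribution of level at least four satisfies
$$\sum_e\max_f\Pr[f_e=f]\le2p\nu.\tag{4}$$
Let $f_e^\circ$ be a most likely label of $e$. Let $\mathcal C_e$ be the event that $f_e\ne f_e^\circ$ but $H_\alpha(f_e)=H_\alpha(f_e^\circ)$. By averaging, we can fix $\alpha$ with $\sum_e\Pr[\mathcal C_e]\le B^22^{-g}\le1/(4p)$.

Condition on any value of the view $(H_\alpha(f_e))_e$, and write $\Pr'$ for the resulting probabilities. Call $e$ *settled* if $\Pr'[f_e\ne f_e^\circ]\le1/(4p)$. If $\Pr'[f_e=f_e^\circ]>0$, then every possible label of $e$ has the same hash as $f_e^\circ$, so $\Pr'[\mathcal C_e]=\Pr'[f_e\ne f_e^\circ]$. In all cases,
$${\Pr}'[f_e=f_e^\circ]\le\mathbb 1[e\text{ is settled}]+4p\,{\Pr}'[\mathcal C_e].\tag{5}$$

Suppose that $p$ settled edges form a matching. Let $\omega^\circ$ be the matrix with labels $f_e^\circ$ on these edges. Two consecutive partial sums and the edge label between them satisfy their linear relation with probability one. By induction, the $i$-th partial sum differs from its value at $\omega^\circ$ with probability at most $i/(4p)$. So each entry differs from that of $\omega^\circ$ with probability at most $1/4$.

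Any three entries therefore agree with $\omega^\circ$ with positive probability. By condition 3, $\omega^\circ$ satisfies every clause, a contradiction. Hence the settled edges have a vertex cover of size at most $2(p-1)$, and there are at most $2(p-1)\nu$ of them. Summing (5) and averaging over the conditioning bounds the left side of (4) by $2(p-1)\nu+1$. This proves (4).

For an $r$-tuple $\mathbf v$ of vertices and edges, let $\operatorname{col}(\mathbf v)$ be the sum of the squared probabilities of its joint labels. After conditioning on at most $r-1$ labels, the level is at least $r+1\ge4$, so (4) still applies. Expanding joint probabilities by the chain rule and applying (4) once per position gives
$$\sum_{e_1,\dots,e_r}\operatorname{col}(e_1,\dots,e_r)\le(2p\nu)^r.$$

If $\mathbf v$ contains $j$ edges, it contributes $\nu^{-j}\operatorname{col}(\mathbf v)$ to $\|X(y)\|^2$. Replacing each vertex of $\mathbf v$ by an incident edge cannot decrease $\operatorname{col}$, since the new labels are functions of the old ones in their joint distribution. Average over the $\nu^{r-j}$ replacements. Each tuple of edges arises from $3^r$ tuples $\mathbf v$, so
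$$\|X(y)\|^2\le3^r\nu^{-r}(2p\nu)^r=(6p)^r.\qquad∎$$

### 6.3 Reducing the dimension

Let $\mathcal W$ be the set of tensor products of $r$ test vectors. Both $|\mathcal W|$ and the dimension of the tensor space are $2^{O(k/\log k)}$. Let $G$ be a matrix from that space to $\mathbb R^d$ with independent uniform entries $\pm1/N$. Recall that $N=\sqrt d$.

Call distinct assignments $\omega_1,\dots,\omega_d$ a *sunflower* if the supports of the $z(\omega_i)$ form one. All pairs then have the same common part $z_0$, and we define
$$\Sigma(\omega_1,\dots,\omega_d)=\sum_{i=1}^d\big(Z(\omega_i)-z_0^{\otimes r}\big).$$
For $i\ne j$, we have $\langle z(\omega_i),z(\omega_j)\rangle=\langle z(\omega_i),z_0\rangle=\|z_0\|^2$. So the summands are orthogonal, and by (3) each has squared norm at most $(3B/2)^r$. Hence
$$\|\Sigma(\omega_1,\dots,\omega_d)\|=O(\sqrt{dN}).\tag{6}$$

**Lemma 6.4.** *With probability at least $0.97$, the following hold.*

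*(a) $\|GX(y)\|\le\|X(y)\|+O(\sqrt k)$ for all $y\in Y$.*

*(b) $|\langle GU,GU'\rangle-\langle U,U'\rangle|\le O(\sqrt k/N)\|U\|\|U'\|$ for all $U,U'$ among the vectors $X(\omega)$, $Z(\omega)$ and the members of $\mathcal W$.*

*(c) $\|G\Sigma(\omega_1,\dots,\omega_d)\|=O(\sqrt{kdN})$ for every sunflower.*

*Proof.* By Lemma A.3 and Markov's inequality, for any fixed bounded set $S$, with probability at least $0.99$,
$$\sup_{v\in S}\big|\|Gv\|-\|v\|\big|=O(\Gamma(S)/N).$$
We apply this three times.

(a) Split each edge equally between its endpoints by setting
$$\chi_b(\ell)=\mathbf 1_{b,\ell}+\frac1{2\sqrt\nu}\sum_{b'\ne b}\mathbf 1_{bb',\,u_{b'}^\top\ell}.$$
Then $\|\chi_b(\ell)\|^2=5/4$ and $x(\omega)=\sum_b\chi_b(\ell_b(\omega))$. At level $2r$, the probability of any $r$ labels can be computed from any choice of their endpoints. Therefore
$$X(y)=\sum_{(b_1,\dots,b_r)\in[B]^r}\mathbf E_y\big[\chi_{b_1}(\ell_{b_1})\otimes\cdots\otimes\chi_{b_r}(\ell_{b_r})\big].\tag{7}$$
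Each of these $N$ terms lies in the convex hull of a fixed set of at most $q^{hr}$ vectors of norm $O(1)$. So $\Gamma(X(Y))=O(N\sqrt k)$.

(b) Take the $2^{O(k)}$ vectors $U/\|U\|\pm U'/\|U'\|$, for which $\Gamma=O(\sqrt k)$, and use the polarization identity.

(c) Take the at most $2^{kd}$ vectors $\Sigma(\omega_1,\dots,\omega_d)$. By (6), this set has $\Gamma=O(\sqrt{kd}\cdot\sqrt{dN})$. Divide by $N=\sqrt d$. ∎

The instance given to the learner is
$$D=\Big\{y\in Y:\ |\langle GW,GX(y)\rangle|\le k/\sqrt N\ \text{ for all }W\in\mathcal W\Big\},\qquad\Phi y=GX(y).$$
It is rational because $\nu$ and $N$ are perfect squares. Its length is $L=2^{O(k/\log k)}$.

**Lemma 6.5.** *Suppose that the conclusions of Lemma 6.4 hold.*

*(a) If the formula is unsatisfiable, then $\|\Phi y\|\le k$ for all $y\in D$.*

*(b) If $\omega\in\Omega$, then $y^\omega\in D$ and $\langle GZ(\omega),\Phi y^\omega\rangle\ge2^{-r-1}N$.*

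*(c) If $y\in D$ and $\|\Phi y\|\le k$, then at most $2^{O(\sqrt k\log k)}$ assignments $\omega$ satisfy $|\langle GZ(\omega),\Phi y\rangle|>k^2/\sqrt N$.*

*Proof.* (a) Lemmas 6.3 and 6.4(a) give $\|\Phi y\|\le(6p)^{r/2}+O(\sqrt k)$. This is at most $k$ because $p=O(\log^2k)$.

(b) By Lemmas 6.2(a) and 6.4(b), every $W\in\mathcal W$ satisfies
$$|\langle GW,GX(\omega)\rangle|\le(h/\nu)^r+O(\sqrt{k/N})\le k/\sqrt N.$$
So $y^\omega\in D$. By (3) and Lemma 6.4(b), $\langle GZ(\omega),GX(\omega)\rangle\ge2^{-r}N-O(\sqrt k)$. The claim follows since $N\ge k$.

(c) Distinct assignments give distinct supports of $z(\omega)$, each of size $s=B(B+1)/2=O(\sqrt k)$. Suppose that more than $2(sd)^s=2^{O(\sqrt k\log k)}$ assignments satisfy the inequality. By Theorem 2.2, they include a sunflower $\omega_1,\dots,\omega_d$ whose inner products all have the same sign.

By Lemma 6.2(b), $z_0^{\otimes r}$ is a signed sum of at most $(4p^2)^r$ members of $\mathcal W$. Averaging over the sunflower, and using the constraints of $D$ and Lemma 6.4(c), we get
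$$\frac{k^2}{\sqrt N}<|\langle Gz_0^{\otimes r},\Phi y\rangle|+\frac{\|G\Sigma(\omega_1,\dots,\omega_d)\|\,\|\Phi y\|}d\le\frac{(4p^2)^rk+O(k^{3/2})}{\sqrt N}.$$
This is false for large $k$. ∎

### 6.4 Lower bound for polytopes

**Theorem 6.6.** *Assume rETH. For all constants $\gamma>0$ and $c\ge0$, no efficient learner has amplification $O(d^{3/4-\gamma}\log^cL)$. This holds even if $|\mu|\le1$, $\varepsilon\ge d^{-2}$, and $\varepsilon$ is known to the learner.*

*Proof.* Suppose that such a learner exists. Choose an even $r\ge4$ with $(4+2c)/r<\gamma$, and put $\varepsilon=k^2/(d\sqrt N)$.

Given a formula, construct $(D,\Phi)$. Reject if the properties in Lemma 6.1 fail or if $D$ is empty. Otherwise run the learner, answering zero to every query. Accept if some query or the output is a point $y\in D$ with $\|\Phi y\|>k$. The zero reward is a valid instance, so this takes time $2^{O(k/\log k)}$.

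If the formula is unsatisfiable, Lemma 6.5(a) shows that we accept with probability at most $0.03$.

Now suppose that it is satisfiable, and fix $u_1,\dots,u_B$ and $G$ satisfying Lemmas 6.1 and 6.4. For $\omega\in\Omega$, let $\theta_\omega=GZ(\omega)/d$ and
$$\mu_\omega(y)=\begin{cases}\langle\theta_\omega,\Phi y\rangle&\text{if }|\langle\theta_\omega,\Phi y\rangle|>\varepsilon,\\0&\text{otherwise.}\end{cases}\tag{8}$$
This reward is within $\varepsilon$ of a linear one. By (7) and Lemma 6.4, $\|\Phi y\|=O(N)$ and $\|GZ(\omega)\|=O(\sqrt N)$, so $|\mu_\omega|\le1$. By Lemma 6.5(b),
$$\frac{\sup_D\mu_\omega}\varepsilon\ge\frac{2^{-r-1}N^{3/2}}{k^2}=\frac{2^{-r-1}d^{3/4}}{k^2}.$$
Since $\log L\le k\le d^{2/r}$, this exceeds the learner's amplification. An output with reward zero is thus a failure.

Draw $\omega$ uniformly from $\Omega$, independently of the learner's coins. Fix coins for which we do not accept. The run with zero answers then involves $2^{O(k/\log k)}$ actions, including the output, all with $\|\Phi y\|\le k$. By Lemma 6.5(c), the probability that $\mu_\omega$ is nonzero on any of them is at most
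$$2^{O(k/\log k)}\cdot2^{O(\sqrt k\log k)}\cdot2^{-k/2}=o(1).$$
When it is zero on all of them, the learner behaves identically on $\mu_\omega$ and fails.

The learner succeeds with probability at least $2/3$ for every $\omega$, so we accept with probability at least $2/3-o(1)$. Including the randomness of the construction, we accept with probability at least $0.6$. Repetition now decides 3-SAT in time $2^{o(k_0)}$, contradicting rETH. ∎

**Corollary 6.7.** *Assume rETH. For all constants $\gamma>0$ and $c\ge1$, no bandit algorithm running in time $\mathrm{poly}(L,T)$ has expected regret $O(L^cT^{1-1/c}+\varepsilon d^{3/4-\gamma}T\log^c(LT))$.*

*Proof.* We may assume $\gamma<3/4$. On an instance with $|\mu|\le1$ and $\varepsilon\ge d^{-2}$, run the algorithm without noise for $T=\lceil(L^cd^2)^c\rceil$ rounds. Output the action of a uniformly random round. Its expected suboptimality is $O(\varepsilon d^{3/4-\gamma}\log^cL)$. Markov's inequality gives a learner excluded by Theorem 6.6. ∎

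### 6.5 Lower bound for optimization oracles

Now let $D\subset\mathbb R^d$ be an unknown convex body whose points are their own features. The learner has a linear optimization oracle and a membership oracle. A reward query outside $D$ is answered "infeasible". Barycentric spanners give amplification $O(d)$ in this model. To show that this is nearly optimal, we combine the hidden spike used in oracle bounds for the diameter (Brieden et al., 2001) with the hidden reward of Du et al. (2020).

**Theorem 6.8.** *Let $R^2=d/(2\ln(8Q+8))$, and suppose $R>1$. A learner that makes at most $Q$ oracle calls and reward queries in total has amplification at least $R^2$.*

*Proof.* For a uniformly random unit vector $u$, let $D_u$ be the convex hull of the unit ball and $\pm Ru$. Set $\theta=\varepsilon Ru$ and define $\mu$ by thresholding as in (8). Then $\mu(Ru)=\varepsilon R^2$.

Run the learner on the unit ball with zero rewards. Its queries and output comprise at most $Q+1$ vectors, all independent of $u$. By the spherical cap bound (Ball, 1997), all nonzero vectors $v$ among them satisfy $|\langle v,u\rangle|<\|v\|/R$ with probability at least
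$$1-2(Q+1)e^{-d/(2R^2)}=3/4.$$
For such a $v$, the unique maximizer of $\langle v,\cdot\rangle$ over $D_u$ is $v/\|v\|$. Consequently $v\in D_u$ exactly when $\|v\|\le1$, and in that case $\mu(v)=0$.

On this event the run on $D_u$ is identical, and its output has reward zero. So for some $u$, the learner loses $\varepsilon R^2$ with probability at least $3/4$. ∎

## 7 Conclusion and open problems

Under rETH, the optimal exponent of error amplification for polynomial-time learning over polytopes is $3/4$, both for finding a good action and for regret. It lies strictly between the statistical exponent $1/2$ and the oracle exponent $1$.

Our hard instances have length up to $\exp(d^{2/r})$, where $r$ is an arbitrarily large constant. The proof therefore does not determine the best amplification when the input length is polynomial in $d$.

It would also be useful to know the exponent for particular families, such as path and matching polytopes, and for action sets described by semidefinite constraints.

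## Appendix A: Concentration inequalities

We use the standard bound $\Gamma(S)\le\max_{x\in S}\|x\|\sqrt{2\ln(2|S|)}$ for finite $S$. The quantity $\Gamma$ is unchanged by taking convex hulls and is subadditive under Minkowski sums.

**Lemma A.1.** *Let $\sigma$ be uniform on $\{\pm1\}^d$.*

*(a) For any matrix $A$ with $d$ columns, $\Pr[\|A\sigma\|^2\ge\|A\|_F^2/2]\ge1/12$.*

*(b) For a bounded set $S\subset\mathbb R^d$, let $F(\sigma)=\sup_{x\in S}|\langle\sigma,x\rangle|$. Then $F(\sigma)\ge\Gamma(S)/(2\sqrt{2\ln(2d)})$ with probability at least $1/8$.*

*Proof.* (a) Expanding gives $\mathbf E\|A\sigma\|^2=\|A\|_F^2$ and $\mathbf E\|A\sigma\|^4\le3\|A\|_F^4$. Apply the Paley–Zygmund inequality.

(b) The Khinchin–Kahane inequality gives $\mathbf EF^2\le2(\mathbf EF)^2$ (Latała and Oleszkiewicz, 1994). So Paley–Zygmund gives $\Pr[F\ge\mathbf EF/2]\ge1/8$. Write a standard Gaussian vector as $(|g_i|\sigma_i)_i$. By convexity in the coefficients $|g_i|$, we have $\Gamma(S)\le\mathbf E\|g\|_\infty\cdot\mathbf EF\le\sqrt{2\ln(2d)}\,\mathbf EF$. ∎

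The next lemma is Talagrand's comparison inequality, in the tail form stated by Liaw et al. (2017). We apply it to $S\cup\{0\}$, whose diameter is $O(\Gamma(S))$.

**Lemma A.2.** *Suppose $\mathbf E\,e^{\langle v,\xi\rangle}\le e^{\beta^2\|v\|^2/2}$ for all $v$. For any bounded set $S$, with probability at least $1-\delta$,*
$$\sup_{x\in S}|\langle\xi,x\rangle|=O\big(\beta\,\Gamma(S)\sqrt{\log(2/\delta)}\big).$$

**Lemma A.3** (Liaw et al., 2017). *Let $G$ have $d$ rows and independent uniform entries $\pm1/\sqrt d$. For any bounded set $S$,*
$$\mathbf E\sup_{x\in S}\big|\|Gx\|-\|x\|\big|=O\big(\Gamma(S)/\sqrt d\big).$$
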